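\documentclass[12pt]{article}
\usepackage{amsfonts, amsmath, amsthm, amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{remarks}{Remarks}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\heading}[1]{\vskip 5mm\noindent #1\par\nopagebreak\vskip 2mm}
\newcommand{\bib}{\vskip 2mm\noindent}

\begin{document}

\noindent THE CENTRAL LIMIT THEOREM AND THE EFFICIENCY BOUND IN SIMPLE LINEAR EV REGRESSION MODELS WITHOUT SIDE INFORMATION

\vskip 3mm
\noindent Key Words: EV regression models; central limit theorem; attenuation bias; efficiency bound; regular variation.

\vskip 3mm
\noindent 2020 MR Subject Classification: Primary 62F12, Secondary 60F05, 62J05.
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\heading{ABSTRACT}

Let $S_n$ be the centered sum of squares of the design in a simple linear errors-in-variables (EV) regression model. The LS estimator of the slope is consistent when $S_n/n\to\infty$, but its central limit theorem needs $S_n/n^2\to\infty$. We close this gap. We construct one explicit estimator which satisfies a Studentized central limit theorem for every design with $S_n/n\to\infty$ and no dominant point. The errors have four moments and an otherwise unknown law, and no instruments or replicates are used. If $S_n$ is regularly varying with index $\rho>1$, the asymptotic variance is $Var(\varepsilon-\beta\delta)/(\min\{\rho-1,1\}^2S_n)$, and we prove that this constant is optimal.

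\heading{1. INTRODUCTION}

Measurement error in a regressor biases least squares. When the true values of the regressor are widely dispersed, the bias is small, but it may still be much larger than the standard error. The estimator is then consistent and yet gives no valid confidence interval. This paper asks how much dispersion is really needed for inference, and how precise the inference can be.

We work with the model
\begin{equation}\label{model}
\eta_i=\theta+\beta x_i+\varepsilon_i,\qquad \xi_i=x_i+\delta_i,\qquad 0\le i\le n,
\end{equation}
in which
\begin{description}
\item{(a)} $\theta$, $\beta$ and the design $x_0,x_1,\dots$ are fixed and unknown;
\item{(b)} the vectors $(\delta_i,\varepsilon_i)$ are i.i.d.\ with mean zero and unknown law, and their two components may be dependent;
\item{(c)} only the pairs $(\xi_i,\eta_i)$ are observed.
\end{description}
Numbering from $0$ gives $n$ degrees of freedom and affects none of the asymptotic conditions. A bar with subscript $k$ denotes the mean over $0\le i\le k$. Put
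$$
S_n=\sum_{i=0}^n(x_i-\bar x_n)^2,\quad \nu_i=\varepsilon_i-\beta\delta_i,\quad \sigma^2=\ee\nu_0^2,\quad \gamma=\ee\delta_0\nu_0,
$$
$$
A_k=\frac1k\sum_{i=0}^k(\xi_i-\bar\xi_k)^2,\qquad C_k=\frac1k\sum_{i=0}^k(\xi_i-\bar\xi_k)(\eta_i-\bar\eta_k).
$$

Liu and Chen (2005) showed that the LS estimator $\hat\beta_n=C_n/A_n$ is consistent if and only if
\begin{equation}\label{LC}
S_n/n\to\infty.
\end{equation}
Miao, Yang and Shen (2007) proved that $\sqrt{S_n}(\hat\beta_n-\beta)\xrightarrow{d}N(0,\sigma^2)$ if the errors have more than two moments,
\begin{equation}\label{N}
\max_{0\le i\le n}(x_i-\bar x_n)^2/S_n\to0,
\end{equation}
and
\begin{equation}\label{MYS}
n/\sqrt{S_n}\to0.
\end{equation}
They noted the distance between (\ref{LC}) and (\ref{MYS}), and discussed the necessity of (\ref{MYS}). Further limit theorems and dependent errors are treated in Miao, Wang and Zhao (2011) and Zhang, Liu, Yu and Hu (2020). For the LS estimator with $\gamma\ne0$, condition (\ref{MYS}) cannot be removed, since the bias is about $\gamma n/S_n$.

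Other estimators avoid the bias by using more assumptions. Gleser (1981) and Martsynyuk (2007) take part of the error covariance to be known; the latter paper allows designs satisfying (\ref{LC}). Reiers\o l (1950), Bickel and Ritov (1987) and Nghiem, Byrd and Potgieter (2020) use an i.i.d.\ non-normal design. Closest to our work are the methods that compare groups of observations. They begin with Wald (1940), who compared means. Differencing the second moments of two groups is the identification through heteroskedasticity of Rigobon (2003). For related EV estimators with incompletely known error covariance, see Kukush, Markovsky and Van Huffel (2007) and Kukush and Polekha (2007). Grouping methods assume that suitably separated groups exist.

We borrow the idea of differencing second moments, and show that no separation has to be assumed. The running moments $(A_k,C_k)$ lie, up to noise, on the line $C=\gamma+\beta A$, and (\ref{LC}) forces them to move along it. They may move arbitrarily slowly and irregularly, and may stand still over almost the whole sample. Nevertheless, a suitable average of the slopes of chords is asymptotically normal under (\ref{LC}) and (\ref{N}) alone. This is proved in Section 2, and Section 3 treats the intercept. Section 4 determines the efficiency bound for regularly growing $S_n$ and shows that the same estimator attains it. Section 5 discusses designs for which (\ref{LC}) fails.

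\heading{2. THE CENTRAL LIMIT THEOREM FOR THE SLOPE $\beta$}

Our assumptions on the errors in (\ref{model}) are
$$
{\bf (C):}\quad
\begin{cases}
(\delta_i,\varepsilon_i),\ i\ge0,\ \text{are i.i.d.},\quad \ee\delta_0=\ee\varepsilon_0=0;\\
\ee\delta_0^4+\ee\varepsilon_0^4<\infty,\quad \sigma^2>0.
\end{cases}
$$
Write $\sigma_1^2=\ee\delta_0^2$ and $B_k=1+A_k$. For $n\ge8$ and $1\le k\le n$, define
$$
\hat y_k=\Big(1-\frac{B_k}{B_n}\Big)_+,\qquad
\hat g_k=\frac1{B_k}\min\Big\{1,\Big(1+\frac k{B_n}\Big)\hat y_k^8\Big\},
$$
$$
\hat\omega_k=\hat g_k\quad(k\le n/2),\qquad \hat\omega_k=\min\{\hat g_k,\hat g_{\lfloor k/2\rfloor}\}\quad(k>n/2).
$$
The dependence on $n$ is suppressed, and unmarked sums run from $1$ to $n$. The weight $\hat\omega_k$ is essentially $1/B_k$. It is switched off smoothly when $B_k$ is not clearly below $B_n$, and the last minimum stops the weight from piling up at the end of the sample. Our estimator is
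\begin{equation}\label{est}
\tilde\beta_n=\frac{\sum_k\hat\omega_k(C_n-C_k)}{\sum_k\hat\omega_k(A_n-A_k)}.
\end{equation}
Let $\hat\sigma_n^2$ be the LS residual sum of squares divided by $n$. The standard error $\hat s_n$ is defined by
$$
\hat\Omega=\sum_k\hat\omega_k,\qquad \hat Y=\sum_k\hat\omega_k\hat y_k,\qquad
\hat U=\sum_{k,l}\hat\omega_k\hat\omega_l\frac{B_{k\wedge l}}{k\vee l},
$$
$$
\hat V=\hat U+\hat\Omega(2\hat Y-\hat\Omega)\frac{B_n}n,\qquad
\hat s_n=\frac{\hat\sigma_n\hat V^{1/2}}{B_n\hat Y}.
$$
The identity (\ref{UV}) below, applied to the $B_k$, shows that $\hat V\ge0$. A ratio with zero denominator is read as $0$.

\begin{thm}\label{T1}
Assume (C), (\ref{LC}) and (\ref{N}). Then
$$
\frac{\tilde\beta_n-\beta}{\hat s_n}\xrightarrow{d}N(0,1).
$$
There are constants $s_n$ such that $\hat s_n/s_n\xrightarrow{\pp}1$ and
\begin{equation}\label{rate}
s_n=O(S_n^{-1/2})+o(n/S_n).
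\end{equation}
If (\ref{MYS}) also holds, then $s_n\sim\sigma/\sqrt{S_n}$ and $\sqrt{S_n}(\tilde\beta_n-\hat\beta_n)\xrightarrow{\pp}0$.
\end{thm}

\begin{remarks}{\rm
Thus $\tilde\beta_n$ is equivalent to the LS estimator under (\ref{MYS}). When $S_n=o(n^2)$ and $\gamma\neq0$, its error is of strictly smaller order. We assume four moments, as does Martsynyuk (2007); this is more than Miao, Yang and Shen (2007) need under (\ref{MYS}).

The theorem rests on a dichotomy, Lemma \ref{L3}(ii). Either the design spreads out so fast that the bias is negligible, or it spreads out so slowly that the early observations carry unbounded information about $\gamma$.}
\end{remarks}

\begin{proof}
Below, $K$ is a constant and $Z$ is an almost surely finite random variable. They do not depend on $k$ or $n$, and may change from line to line. Subscripts show further dependence.

For a sequence $(f_i)_{i\ge0}$, let $f_i^*=\sqrt{i/(i+1)}\,(f_i-\bar f_{i-1})$, $i\ge1$, be its Helmert contrasts. These linear forms are orthonormal and orthogonal to constants. Put $z_i=x_i^*$, so that $S_k=\sum_{i\le k}z_i^2$, and put
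$$
v_i=1+\sigma_1^2+z_i^2,\qquad T_k=\sum_{i=1}^kv_i,\qquad b_k=T_k/k=\ee B_k .
$$
Then $b_k\ge1$, and (\ref{LC}) gives $b_k\to\infty$ and $T_k\sim S_k$. As $z_k^2=(1+1/k)(x_k-\bar x_k)^2$, condition (\ref{N}) gives
\begin{equation}\label{neg}
v_k/T_k\to0,\qquad\text{and hence}\qquad \max_{i\le n}v_i/T_n\to0.
\end{equation}
Since $\eta_i=\theta+\beta\xi_i+\nu_i$, we have
\begin{equation}\label{line}
C_k=\gamma+\beta A_k+G_k,\qquad G_k=\frac1k\sum_{i=1}^kz_i\nu_i^*+R_k,
\end{equation}
where $R_k=k^{-1}\sum_{i=0}^k(\delta_i-\bar\delta_k)(\nu_i-\bar\nu_k)-\gamma$. The denominator in (\ref{est}) is $B_n\hat Y$. Therefore
\begin{equation}\label{err}
B_n\hat Y(\tilde\beta_n-\beta)=\sum_k\hat\omega_k(G_n-G_k).
\end{equation}
We study (\ref{err}) through six lemmas.

\begin{lem}\label{L1}
If the constants $c_i=c_{n,i}$ satisfy $\sum_ic_i^2\to1$ and $\max_i|c_i|\to0$, then $\sigma^{-1}(\sum_ic_i\nu_i^*,\ \sqrt n\,\bar\nu_n)$ converges in law to a standard bivariate normal vector.
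\end{lem}
\begin{proof}
With $c_0=0$, we have $\sum_ic_i\nu_i^*=\sum_{j=0}^nc_j'\nu_j$, where
$$
c_j'=\sqrt{j/(j+1)}\,c_j-\sum_{i>j}c_i/\sqrt{i(i+1)}.
$$
The $c_j'$ sum to zero and have the same sum of squares as the $c_i$. For every integer $m\ge1$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{helm}
\max_j|c_j'|\le(m+1)\max_i|c_i|+m^{-1/2}\Big(\sum_ic_i^2\Big)^{1/2}.
\end{equation}
So $\max_j|c_j'|\to0$. Apply Lindeberg's theorem and the Cram\'er--Wold device.
\end{proof}

\begin{lem}\label{L2}
Under (C) alone, $0\le\ee R_kR_l\le K/(k\vee l)$ and $\ee G_k^2\le Kb_k/k$. Moreover, almost surely,
$$
|G_k|+|B_k-b_k|=o(k^{-2/5}b_k).
$$
\end{lem}
\begin{proof}
The $R_k$ are centered $U$-statistics with a square integrable kernel, so they form a reverse martingale. Hence $\ee R_kR_l=\ee R_l^2\le K/l$ for $k\le l$. The bound on $\ee G_k^2$ follows, because the $\nu_i^*$ are uncorrelated with variance $\sigma^2$.

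Since $T_i\ge i$,
$$
\sum_{i=1}^\infty z_i^2T_i^{-6/5}\log^2i\le K\sum_{i=1}^\infty v_iT_i^{-11/10}<\infty.
$$
By the Rademacher--Menshov theorem, an orthogonal series $\sum X_i$ converges a.s.\ if $\sum\ee X_i^2\log^2i<\infty$. With Kronecker's lemma, this gives $\sum_{i\le k}z_i\nu_i^*=o(T_k^{3/5})$ a.s. The law of the iterated logarithm gives $kR_k=o(k^{3/5})$ a.s. As $T_k^{3/5}/k\le k^{-2/5}b_k$, the claim for $G_k$ follows. The same argument with $\delta$ in place of $\nu$ applies to $B_k-b_k$.
\end{proof}

Let $y_k,g_k,\omega_k,\Omega,Y,U,V,s_n$ be the constants obtained from the hatted quantities on replacing every $B_k$ by $b_k$ and $\hat\sigma_n$ by $\sigma$. Note that $0\le\omega_kb_k\le1$, that $\omega_k=0$ unless $b_k<b_n$, and that $\omega_k\to1/b_k$ for fixed $k$. Put
$$
u_i=\sum_{k=i}^n\frac{\omega_k}k,\qquad w_i=\frac\Omega n-u_i,\qquad W=U+\frac{\Omega^2b_n}n .
$$
Expanding the squares, and using $\sum_iu_iv_i=\sum_k\omega_kb_k=b_n(\Omega-Y)$, we find
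\begin{equation}\label{UV}
U=\sum_iu_i^2v_i,\qquad V=\sum_iw_i^2v_i .
\end{equation}
Since $u_i$ is nonincreasing in $i$,
\begin{equation}\label{uT}
u_i^2T_i\le U .
\end{equation}
Also, with $\Psi_l=2\sum_{k<l}\omega_kb_k+\omega_lb_l\le2l$,
\begin{equation}\label{Psi}
U=\sum_l\omega_l\Psi_l/l\le2\Omega .
\end{equation}

\begin{lem}\label{L3}
(i) $W/300\le V\le W$.

(ii) At least one of the following holds:
$$
\text{\rm (I)}\ \ \sum_{k=1}^\infty1/b_k=\infty;\qquad\qquad\text{\rm (II)}\ \ b_n/n\to\infty,\ \text{ that is, (\ref{MYS})}.
$$

(iii) In case (I), the quantities $\Omega$, $Y$ and $U$ tend to infinity, and
$$
\max_iw_i^2v_i+\sum_iu_i^2+\Omega^2/n=o(W).
$$

(iv) For every $\kappa>0$, we have $\sum_kk^{-1/40}\omega_k\sqrt{b_k/k}\le K_\kappa+\kappa\sqrt U$.
\end{lem}
\begin{proof}
(i) Consider only indices with $b_k<b_n$. Then $V$ and $W$ are nonnegative quadratic forms in $(\omega_k)$. Their symmetric matrices have, for $k\le l$, the entries
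$$
\Gamma_{kl}=b_k\Big(\frac1l-\frac1n\Big)+\frac{b_n-b_l}n,\qquad \Lambda_{kl}=\frac{b_k}l+\frac{b_n}n,
$$
respectively. Clearly $0\le\Gamma_{kl}\le\Lambda_{kl}$, so $V\le W$. Divide the indices into the three sets
$$
\{k\le n/2,\ b_k\le b_n/2\},\qquad\{k\le n/2,\ b_k>b_n/2\},\qquad\{k>n/2\}.
$$
Let $W_j$ and $\Omega_j$ be $W$ and $\Omega$ with the weights restricted to the $j$th set. Within the first set $\Gamma_{kl}\ge\Lambda_{kl}/2$. Within the second, $\Gamma_{kl}\ge b_k/(2l)\ge\Lambda_{kl}/4$. Hence $W_1+W_2\le4V$. Within the third, $\Lambda_{kl}\le3b_n/n$, and $\omega_k\le\omega_{\lfloor k/2\rfloor}$ gives $\Omega_3\le2(\Omega_1+\Omega_2)$. Thus $W_3\le24(W_1+W_2)$, and $W\le3(W_1+W_2+W_3)\le300V$.

(ii) We have
$$
\sum_{n/2<k\le n}\frac1{b_k}\ge\sum_{n/2<k\le n}\frac k{T_n}\ge\frac n{4b_n}.
$$
If (I) fails, the left side tends to zero.

(iii) By Fatou's lemma and (\ref{Psi}), the lower limit of each of $\Omega,Y,U$ is at least $\sum_{k\ge1}1/b_k=\infty$. For fixed $m$, (\ref{uT}) gives $u_1\le m+u_m\le m+\sqrt{U/m}$. So $u_1^2=o(U)$. Again by (\ref{uT}),
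$$
\max_iu_i^2v_i\le u_1^2T_m+U\sup_{i>m}v_i/T_i .
$$
Together with (\ref{neg}) and $w_i^2\le u_i^2+\Omega^2/n^2$, this proves $\max_iw_i^2v_i=o(W)$. Set $u_{n+1}=0$. Summation by parts gives $U=\sum_k(u_k^2-u_{k+1}^2)T_k$ and
$$
\sum_iu_i^2=\sum_k(u_k^2-u_{k+1}^2)k\le mu_1^2+U\sup_{k>m}1/b_k .
$$
So $\sum_iu_i^2=o(W)$. Finally, $\Omega^2/n\le W/b_n$.

(iv) The $k$th term is at most $T_k^{-1/2}$. So the terms with $T_k>k^4$ contribute at most $\sum k^{-2}$, and those with $T_k<2^m$ at most $2^m$. For the others, $k^{-1/40}\le T_k^{-1/160}$. If $i$ is the first index of a block $\{k\le n:2^j\le T_k<2^{j+1}\}$, then the sum of $\omega_k\sqrt{b_k/k}=(\omega_k/k)\sqrt{T_k}$ over that block is at most $u_i\sqrt{2T_i}\le\sqrt{2U}$. The remaining terms therefore contribute at most $\sqrt{2U}\sum_{j\ge m}2^{-j/160}$. Take $m$ large.
\end{proof}

\begin{lem}\label{L4}
If $\Omega b_n/n\to\infty$, then $Y\sim\Omega$, $V\sim\Omega^2b_n/n$ and $s_n\sim\sigma/\sqrt{S_n}$. In all cases (\ref{rate}) holds.
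\end{lem}
\begin{proof}
The first assertion follows from
\begin{equation}\label{easy}
0\le\Omega-Y\le n/b_n,\qquad U\le2\Omega .
\end{equation}
It covers case (II), because $\Omega\ge\omega_1\to1/b_1$.

In case (I), write $\omega=\omega'+\omega''$, where $\omega'$ keeps the indices with $y_k\ge1/2$. Regard $\sqrt W$ as a seminorm of the weights. Since $\sum_k\omega_k'\le2Y$, the bound in (\ref{Psi}) gives $W(\omega')\le4Y+4Y^2b_n/n$. With $\tau_k=k/b_n$, the triangle inequality gives
$$
\sqrt{W(\omega'')}\le\sqrt2\sum_k\omega_k''\tau_k^{-1/2},\qquad\text{where }\ \omega_k''\le\frac2{b_n}\min\{1,(1+\tau_k)y_k^8\}.
$$
Fix $m\ge1$. In the last sum, the terms with $\tau_k\le m$ contribute at most $4\sqrt m$. Those with $\tau_k>m$ and $y_k\ge\tau_k^{-3/8}$ contribute at most $m^{-1/8}Y$. The rest contribute at most $4b_n^{-1}\sum_{k>b_n}\tau_k^{-5/2}\le K$. As $Y\to\infty$, we obtain $\sqrt V\le\sqrt W\le2Y\sqrt{b_n/n}+o(Y)$, which gives (\ref{rate}).
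\end{proof}

The next two lemmas compare the random weights with the deterministic ones.

\begin{lem}\label{L5}
For all $n\ge8$ and $k\le n$,
\begin{align*}
|\hat\omega_k-\omega_k|&\le Z(k^{-1/40}\omega_k+k^{-2}/b_k),\\
|\hat\omega_k\hat y_k-\omega_ky_k|&\le Z(k^{-1/40}\omega_ky_k+k^{-2}),\\
|\hat\omega_kB_k-\omega_kb_k|&\le Z(k^{-1/40}\omega_kb_k+k^{-2}).
\end{align*}
\end{lem}
\begin{proof}
By Lemma \ref{L2}, $|\log(B_k/b_k)|\le Zk^{-2/5}$ for all $k$. The function $t\mapsto(1-e^t)_+$ is Lipschitz, so $|\hat y_k-y_k|\le Zk^{-2/5}$. Call $k$ good if $y_k\ge k^{-3/8}$, and bad otherwise. For good $k$, the ratios $\hat y_k/y_k$ and $\hat g_k/g_k$ differ from $1$ by at most $Zk^{-1/40}$. For bad $k$, we have $\hat y_k\le Zk^{-3/8}$, and so $g_k+\hat g_k\le Zk^{-2}/b_k$.

Taking a minimum preserves a bound on relative errors. Hence the three inequalities hold if every index used in the definition of $\omega_k$ is good. Otherwise they follow from $\omega_k+\hat\omega_k\le Zk^{-2}/b_k$. This bound is clear if $k$ is bad. If $k>n/2$ and $k'=\lfloor k/2\rfloor$ is bad, it holds because $b_{k'}\ge(1-2^{-3/8})b_n$ and $b_k\le2b_n$.
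\end{proof}

\begin{lem}\label{L6}
In case (I), the ratios $\hat\Omega/\Omega$, $\hat Y/Y$ and $\hat V/V$ tend to $1$ a.s.
\end{lem}
\begin{proof}
Let $0<\kappa<1$. Since $\omega_k\le1$, Lemma \ref{L5} implies
\begin{equation}\label{kap}
|\hat\omega_k-\omega_k|\le\kappa\omega_k+Z_\kappa k^{-2},
\end{equation}
and the same type of bound for $\hat\omega_k\hat y_k$ and $\hat\omega_kB_k$. Summing over $k$ proves the first two claims, since $\Omega,Y\to\infty$. It also gives $|\hat\Psi_l-\Psi_l|\le\kappa\Psi_l+Z_\kappa$, where $\hat\Psi_l\le 2l$ is the empirical version of $\Psi_l$. By (\ref{Psi}),
$$
|\hat U-U|\le\sum_l|\hat\omega_l-\omega_l|\frac{\hat\Psi_l}l+\sum_l\frac{\omega_l}l|\hat\Psi_l-\Psi_l|\le3\kappa U+Z_\kappa(1+u_1).
$$
As $u_1\le\sqrt U$ and $U\to\infty$, we get $\hat U/U\to1$. Since $Y\le\Omega$ and $B_n/b_n\to1$, it follows that $\hat V-V=o(W)$. Now use Lemma \ref{L3}(i).
\end{proof}

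We can now prove Theorem \ref{T1}. First, by Lemma \ref{L2},
$$
\hat\sigma_n^2=\frac1n\sum_{i=0}^n(\nu_i-\bar\nu_n)^2-\frac{(\gamma+G_n)^2}{A_n}\xrightarrow{\pp}\sigma^2 .
$$
Next, by Lemmas \ref{L2}, \ref{L3}(iv) and \ref{L5}, the variable $\Theta_n=\sum_k(k^{-1/40}\omega_k+k^{-2}/b_k)|G_k|$ satisfies, for every $\kappa>0$,
\begin{equation}\label{pert}
\Big|\sum_k(\hat\omega_k-\omega_k)G_k\Big|\le Z\Theta_n,\qquad \ee\Theta_n\le K_\kappa+\kappa\sqrt U .
\end{equation}
Lemma \ref{L2} also gives
\begin{equation}\label{Rb}
\ee\Big(\sum_k\omega_kR_k\Big)^2\le K\sum_{k,l}\frac{\omega_k\omega_l}{k\vee l}=K\sum_iu_i^2 .
\end{equation}
We shall show in each case that $\hat s_n/s_n\xrightarrow{\pp}1$ and
\begin{equation}\label{lin}
\frac{\tilde\beta_n-\beta}{s_n}=\frac1\sigma\sum_ic_i\nu_i^*+o_\pp(1),
\end{equation}
with constants $c_i$ as in Lemma \ref{L1}.

\emph{Case (I).} Lemma \ref{L6} gives $\hat s_n/s_n\xrightarrow{\pp}1$ and $(\hat\Omega-\Omega)G_n=o_\pp(\sqrt W)$. By (\ref{pert}), the right side of (\ref{err}) equals
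$$
\sum_k\omega_k(G_n-G_k)+o_\pp(\sqrt W)=\sum_iw_iz_i\nu_i^*+\Omega R_n-\sum_k\omega_kR_k+o_\pp(\sqrt W).
$$
The two terms involving $R$ are $o_\pp(\sqrt W)$, by (\ref{Rb}) and Lemma \ref{L3}(iii). Take $c_i=w_iz_i/\sqrt V$. By Lemma \ref{L3}(i) and (iii), $\max_i|c_i|\to0$ and
$$
\sum_ic_i^2=1-(1+\sigma_1^2)V^{-1}\sum_iw_i^2\to1 .
$$
Since $B_n\hat Y\sim b_nY$, this proves (\ref{lin}).

\emph{Case (II).} Almost surely $\hat\Omega\ge\hat\omega_1\to1/B_1$, so $\hat\Omega B_n/n\to\infty$. The inequalities (\ref{easy}) also hold for the hatted quantities. Hence $\hat Y\sim\hat\Omega$ and $\hat V\sim\hat\Omega^2B_n/n$, and $\hat s_n/s_n\xrightarrow{\pp}1$ by Lemma \ref{L4}. We have $\sum_k\omega_kG_k=\sum_iu_iz_i\nu_i^*+\sum_k\omega_kR_k$. Thus (\ref{pert}) and (\ref{Rb}) give $\sum_k\hat\omega_kG_k=O_\pp(1+\sqrt U)$. Inequality (\ref{kap}) does not use (I), and it gives $U\le2\Omega\le4\hat\Omega+Z$. So $\sum_k\hat\omega_kG_k/\hat\Omega=O_\pp(1)$, and
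$$
\tilde\beta_n-\beta=(1+o_\pp(1))\frac{G_n+O_\pp(1)}{b_n}=\frac1{S_n}\sum_iz_i\nu_i^*+o_\pp(S_n^{-1/2}).
$$
This is (\ref{lin}) with $c_i=z_i/\sqrt{S_n}$. The LS error $\hat\beta_n-\beta=(G_n+\gamma)/A_n$ has the same expansion.

Lemmas \ref{L1}, \ref{L3}(ii) and \ref{L4} now give all the assertions.
\end{proof}

\heading{3. THE CENTRAL LIMIT THEOREM FOR THE INTERCEPT $\theta$}

We estimate the intercept by $\tilde\theta_n=\bar\eta_n-\tilde\beta_n\bar\xi_n$.

\begin{thm}\label{T2}
Assume (C), (\ref{LC}) and (\ref{N}). Then
$$
\frac{\tilde\theta_n-\theta}{\sqrt{\hat\sigma_n^2/n+\bar\xi_n^2\hat s_n^2}}\xrightarrow{d}N(0,1).
$$
\end{thm}

\begin{remarks}{\rm
The corresponding theorem of Miao, Yang and Shen (2007) assumes (\ref{MYS}) and $n\bar x_n^2=o(S_n)$. Here $\bar x_n$ is subject to no additional condition.}
\end{remarks}

\begin{proof}
Since $s_n\to0$ and $\bar\delta_n=O_\pp(n^{-1/2})$,
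$$
\tilde\theta_n-\theta=\bar\nu_n-\bar x_n(\tilde\beta_n-\beta)+o_\pp(n^{-1/2}).
$$
Divide by $t_n=(\sigma^2/n+\bar x_n^2s_n^2)^{1/2}$. By (\ref{lin}), the result is, up to $o_\pp(1)$, the inner product of the vector in Lemma \ref{L1} with a deterministic unit vector. Passing to subsequences along which the unit vector converges, we obtain the limit $N(0,1)$. Finally $\bar\xi_n\hat s_n=\bar x_ns_n(1+o_\pp(1))+o_\pp(n^{-1/2})$, so $t_n$ may be replaced by its estimate.
\end{proof}

\heading{4. THE EFFICIENCY BOUND FOR THE SLOPE $\beta$}

We now specify the growth of $S_n$. Let $\alpha$ be a positive, continuous, slowly varying function on $[1,\infty)$ with $\alpha(t)\to a\in[0,\infty)$. Let $c>0$, and suppose that
$$
h(t)=c\exp\Big(\int_1^t\frac{\alpha(r)}r\,dr\Big)\to\infty .
$$
Denote by $\mathcal X_h$ the set of all designs such that
$$
S_n=nh(n)\big(1+o(\alpha(n))\big),
$$
and put
$$
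I_n=\min\{\alpha(n),1\}^2\,nh(n).
$$
These designs satisfy (\ref{LC}). They also satisfy (\ref{N}): indeed $S_{n-1}/S_n\to1$ gives $\max_{i\le n}z_i^2/S_n\to0$, and (\ref{helm}) applies with $c_i=z_i$, $c_j'=x_j-\bar x_n$.

By Karamata's representation (Bingham, Goldie and Teugels (1987), Section 1.3), every design for which $S_n$ is regularly varying with index $\rho>1$ belongs to some $\mathcal X_h$ with $a=\rho-1$. Then $\mathcal X_h$ is simply the class $S_n\sim nh(n)$, and $I_n\sim\min\{\rho-1,1\}^2S_n$. The case $a=0$ covers slower growth.

\begin{thm}\label{T3}
Under (C), for every design in $\mathcal X_h$,
$$
\sqrt{I_n}\,(\tilde\beta_n-\beta)\xrightarrow{d}N(0,\sigma^2).
$$
\end{thm}

\begin{thm}\label{T4}
Let $\theta=0$, and let $(\delta_i,\varepsilon_i)$ be normal with an unknown positive definite covariance matrix $\Sigma$. Let $\check\beta_n$ be any sequence of estimators, and let $\Phi$ be the standard normal distribution function.

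(i) Fix $h$ and $\mu>0$. For Lebesgue almost every $(\beta,\Sigma)$, there is a design in $\mathcal X_h$ for which
$$
\liminf_{n\to\infty}\pp\big(\sqrt{I_n}\,|\check\beta_n-\beta|<\mu\big)\le2\Phi(\mu/\sigma)-1 .
$$

(ii) Fix positive constants $r_n\to0$. For almost every $(\beta,\Sigma)$, there is a design satisfying (\ref{LC}) and (\ref{N}) for which $\liminf_n\pp(|\check\beta_n-\beta|<r_n)=0$.
\end{thm}

\begin{remarks}{\rm
The competitor $\check\beta_n$ may use $h$, the value of $\theta$ and the normality of the errors. The estimator $\tilde\beta_n$ uses none of these, and attains the bound in (i) for every $h$ and every design in $\mathcal X_h$.

The exponent $2$ in (\ref{MYS}) thus marks the point where the bias can be removed at no cost. For $1<\rho<2$, the rate $\sqrt{S_n}$ is still attained, but the variance must increase by the factor $(\rho-1)^{-2}$. For $\rho\ge2$ there is no increase, even when (\ref{MYS}) fails, as it does for $S_n\sim n^2/\log n$.

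The gain over least squares can be very large. If $S_n=n\log n+o(n)$ and $\gamma\ne0$, the LS error has order $1/\log n$. In this case $\sqrt{n/\log n}\,(\tilde\beta_n-\beta)\xrightarrow{d}N(0,\sigma^2)$.

Part (ii) shows that, for general designs, no estimator can replace the $o(n/S_n)$ in (\ref{rate}) by $n/S_n$ times a prescribed null sequence.}
\end{remarks}

\begin{proof}[Proof of Theorem \ref{T3}]
We must show that $s_n^2\sim\sigma^2/I_n$. We have $b_k\sim h(k)$, and $h$ is regularly varying with index $a$. We view averages over $k$ as integrals over $t\in(0,1)$, with $k=\lceil nt\rceil$.

Suppose $a\ge1$. For $t<1/2$, $\liminf b_n\omega_k\ge t^{-a}(1-t^a)^8$. Fatou's lemma gives $\Omega b_n/n\to\infty$, and Lemma \ref{L4} applies.

Suppose $a<1$, and fix $\kappa>0$ with $a+3\kappa<1$. Potter's bounds (Bingham, Goldie and Teugels (1987), Theorem 1.5.6) give, for real $1\le k\le n$,
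\begin{equation}\label{pot}
h(n)/h(k)\le K(n/k)^{a+\kappa},\qquad \alpha(k)/\alpha(n)\le K(n/k)^\kappa .
\end{equation}
Let $\phi(t)=(1-t^a)/a$, or $\phi(t)=\log(1/t)$ if $a=0$. From $\log(h(n)/h(k))=\int_k^n\alpha(r)\,dr/r$ we obtain
\begin{equation}\label{phi}
\frac{1-h(k)/h(n)}{\alpha(n)}\to\phi(t),\qquad 0\le\frac{1-h(k)/h(n)}{\alpha(n)}\le Kt^{-\kappa}.
\end{equation}
Since $b_k=1+\sigma_1^2+h(k)+o(\alpha(k)h(k))$, the same limit and bound hold for $y_k/\alpha(n)$. The sequence $n\alpha(n)^8/b_n$ is regularly varying with index $1-a>0$, so $(k/b_n)y_k^8\to\infty$. Therefore $b_ng_k\to t^{-a}$. This limit is nonincreasing in $t$, so
$$
b_n\omega_k\to t^{-a},\qquad b_k\omega_k\to1,\qquad \Psi_k/k\to2 .
$$
Also $b_n\omega_k\le Kt^{-a-\kappa}$. Dominated convergence now gives
$$
\frac{\Omega b_n}n\to\frac1{1-a},\qquad \frac{Ub_n}n\to\frac2{1-a},\qquad
\frac{Yb_n}{n\alpha(n)}\to\int_0^1t^{-a}\phi(t)\,dt=\frac1{1-a}.
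$$
Hence
$$
\frac{Vb_n}n\to\frac2{1-a}+\frac{2a-1}{(1-a)^2}=\frac1{(1-a)^2},
$$
and $s_n^2=\sigma^2V/(b_nY)^2\sim\sigma^2/(\alpha(n)^2nb_n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
We draw the design at random, independently of the errors, and then select one realization. Superefficiency is excluded by averaging over the parameter, in the manner of Le Cam (1953) and Bahadur (1964).

\begin{lem}\label{L7}
Let $x_i\sim N(0,d_i)$, $i\ge0$, be independent, where $0<d_i\to\infty$. Suppose that constants $r_n>0$ and $H_n$ satisfy, along some subsequence,
$$
r_n^2\Big(H_n^2+\max_{i\le n}d_i\Big)\to0,\qquad r_n^2\sum_{i=0}^n\frac{(d_i-H_n)^2}{d_i}\to\mu^2,
$$
where $0\le\mu<\infty$. Then, for almost every $(\beta,\Sigma)$, the designs with
$$
\liminf_n\pp(|\check\beta_n-\beta|<r_n\mid x)\le2\Phi(\mu/\sigma)-1
$$
form a set of positive probability.
\end{lem}
\begin{proof}
We work along the subsequence. Write $\vartheta=(\beta,\Sigma)$ and $e_\beta=(1,\beta)^\top$. Under the unconditional law $P_\vartheta$, the observations are independent centered normal vectors with covariances $M_i=d_ie_\beta e_\beta^\top+\Sigma$. Put $r=2r_n$, and define $\Xi_n\vartheta=\vartheta'=(\beta',\Sigma')$ by
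$$
\beta'=\beta+r,\qquad \Sigma'=\Sigma+H_n(e_\beta e_\beta^\top-e_{\beta'}e_{\beta'}^\top).
$$
The map $\Xi_n$ is a bijection of $\mathbb R^4$ that preserves Lebesgue measure. It tends to the identity uniformly on bounded sets. In the coordinates $(\xi,\eta-\beta\xi)$,
$$
M_i=\begin{pmatrix}d_i+\sigma_1^2&\gamma\\ \gamma&\sigma^2\end{pmatrix},\qquad
M_i'-M_i=(d_i-H_n)\begin{pmatrix}0&r\\ r&r^2\end{pmatrix}.
$$
Let $\Delta_i=\det M_i=\sigma^2d_i+\det\Sigma$, and let $\lambda_{i1},\lambda_{i2}$ be the eigenvalues of $M_i^{-1}(M_i'-M_i)$. They are real. Computing the trace and determinant, we find
$$
\frac{\lambda_{i1}^2+\lambda_{i2}^2}2=\frac{r^2(d_i-H_n)^2}{\Delta_i}\Big\{1+\frac{((d_i+\sigma_1^2)r-2\gamma)^2}{2\Delta_i}\Big\}.
$$
The factor in braces is $1+O(r^2d_i+1/d_i)$. So $\max|\lambda_{ij}|\to0$ and, since $d_i\to\infty$, also $\frac12\sum_{i,j}\lambda_{ij}^2\to4\mu^2/\sigma^2$, where $i$ runs from $0$ to $n$. Under $P_\vartheta$, the likelihood ratio $L_n$ of $P_{\vartheta'}$ to $P_\vartheta$ satisfies
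$$
\log L_n=\frac12\sum_{i,j}\Big(\frac{\lambda_{ij}}{1+\lambda_{ij}}N_{ij}^2-\log(1+\lambda_{ij})\Big),
$$
with independent standard normal $N_{ij}$. Hence $\log L_n\xrightarrow{d}N(-2\mu^2/\sigma^2,4\mu^2/\sigma^2)$. The total variation distance $D_n(\vartheta)=\ee(1-L_n)_+$ therefore tends to $2\Phi(\mu/\sigma)-1$.

Let $p_n(\vartheta)=P_\vartheta(|\check\beta_n-\beta|<r_n)$ and $F_n(\vartheta)=P_\vartheta(\check\beta_n<\beta+r_n)$. Since $\beta'-r_n=\beta+r_n$,
$$
p_n(\Xi_n\vartheta)\le F_n(\Xi_n\vartheta)-F_n(\vartheta)+D_n(\vartheta).
$$
Integrate over a compact box $Q$ in the parameter set. The symmetric difference of $\Xi_nQ$ and $Q$ has measure tending to zero, so the $F_n$ terms cancel in the limit. By Fatou's lemma,
$$
\int_Q\liminf_np_n\,d\vartheta\le\int_Q\big(2\Phi(\mu/\sigma)-1\big)\,d\vartheta .
$$
As $Q$ is arbitrary, the integrands satisfy the same inequality almost everywhere. A second use of Fatou's lemma, now over $x$, finishes the proof.
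\end{proof}

Suppose $d_i=O(f(i))$ with $f$ positive and nondecreasing. Kolmogorov's criterion for the strong law, applied to $x_i^2-d_i$ and to $x_i$, gives
\begin{equation}\label{slln}
S_n=\sum_{i=0}^nd_i+o(n^{2/3}f(n))\quad\text{a.s.}
\end{equation}

(i) Take $d_0=1$, $d_1=h(1)$ and, for $i\ge2$,
$$
d_i=ih(i)-(i-1)h(i-1)=h(i)\{1+\alpha(i)(1+o(1))\}.
$$
Since $n^{-1/3}=o(\alpha(n))$, (\ref{slln}) shows that $x\in\mathcal X_h$ a.s. Take $r_n=\mu/\sqrt{I_n}$. If $a\ge1$, the conditions of Lemma \ref{L7} hold with $H_n=0$. If $a<1$, take $H_n=h(n)(1-a\alpha(n))$. The first condition holds because $h(n)/(n\alpha(n)^2)\to0$. By (\ref{pot}) and (\ref{phi}), for $i=\lceil nt\rceil$,
$$
\frac{d_i-H_n}{h(n)\alpha(n)}\to t^a+a-\phi(t),\qquad \frac{h(n)}{d_i}\to\frac1{(1+a)t^a},
$$
and the absolute values are bounded by $Kt^{-\kappa}$ and $Kt^{-a-\kappa}$. Consequently
$$
\frac1{I_n}\sum_{i=0}^n\frac{(d_i-H_n)^2}{d_i}\to\int_0^1\frac{(t^a+a-\phi(t))^2}{(1+a)t^a}\,dt=1 .
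$$
To evaluate the integral, note that $t^a+a-\phi(t)$ equals $(1+a)(t^a-1+a)/a$ if $a>0$, and $1+\log t$ if $a=0$. Lemma \ref{L7} gives (i).

(ii) Let $n_0=1$, and choose $n_j\ge2n_{j-1}$ so that $r_{n_j}\le1/(j^2n_{j-1})$. Put $d_0=d_1=1$, and $d_i=j$ for $n_{j-1}<i\le n_j$. Then $d_i=O(\log i)$. By (\ref{slln}), almost surely $S_n/n\to\infty$ and $S_{n-1}/S_n\to1$, so (\ref{LC}) and (\ref{N}) hold. Along $n=n_j$ take $H_n=j$. Then $\sum_{i\le n}(d_i-H_n)^2/d_i\le(n_{j-1}+1)j^2$, and Lemma \ref{L7} applies with $\mu=0$.
\end{proof}

\heading{5. FURTHER DISCUSSIONS}

It is natural to ask whether (\ref{LC}) can in turn be replaced by the condition that $S_n/n$ is eventually large. It cannot, even for consistency. In terms of the limiting behavior of $S_n/n$, the obstruction is exactly convergence to a finite limit. Part (i) below is the classical non-identifiability of the normal structural model (Reiers\o l (1950)), transferred to fixed designs.

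\begin{thm}\label{T5}
(i) Let $0\le c<\infty$. No estimator of $\beta$ is weakly consistent for all slopes, all nonsingular normal error laws and all designs with $S_n/n\to c$.

(ii) There is an estimator of $\beta$ which, under (C), is strongly consistent for every design such that $S_n/n$ has no finite limit.
\end{thm}

\begin{proof}
(i) Draw the $x_i$ independently from $N(0,c)$, so that $S_n/n\to c$ a.s. An estimator as described would be consistent under the unconditional law, by dominated convergence. But $(\beta,\Sigma)$ and $(\beta',\Sigma+c(e_\beta e_\beta^\top-e_{\beta'}e_{\beta'}^\top))$ give the same unconditional law, and the second matrix is positive definite for $\beta'$ near $\beta$.

(ii) Put $q_{kl}=|B_l-B_k|/(B_l+B_k)$. Let $(k,l)$ be the first pair, in lexicographic order, that maximizes $k^{1/5}q_{kl}$ over $1\le k<l\le n$, and let $m_n$ be the maximum. By Lemma \ref{L2}, $\log B_k$ is almost surely not a Cauchy sequence, so $m_n\to\infty$. By (\ref{line}) and Lemma \ref{L2}, the selected pair satisfies
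$$
\Big|\frac{C_l-C_k}{A_l-A_k}-\beta\Big|=\frac{|G_l-G_k|}{|B_l-B_k|}\le\frac{Zk^{-2/5}}{q_{kl}}\le\frac Z{m_n}\to0. \qedhere
$$
\end{proof}

Our theorems concern one fixed infinite design, observed in its given order, which is the setting of Liu and Chen (2005) and of Miao, Yang and Shen (2007). This is essential. If a new design could be chosen for each $n$, the argument of (i) with $c=c_n\to\infty$ would make two slopes indistinguishable when they differ by a small multiple of $1/c_n\approx n/S_n$. The order of the LS bias could then not be improved. Along a single design, the dispersion can tend to infinity only by changing, and that change is what $\tilde\beta_n$ uses.

\heading{BIBLIOGRAPHY}

\bib Bahadur, R.R. (1964). On Fisher's bound for asymptotic variances. {\it Ann. Math. Statist.}, {\bf 35}, 1545-1552.

\bib Bickel, P.J. and Ritov, Y. (1987). Efficient estimation in the errors in variables model. {\it Ann. Statist.}, {\bf 15}, 513-540.

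\bib Bingham, N.H., Goldie, C.M. and Teugels, J.L. (1987). {\it Regular Variation.} Cambridge Univ. Press, Cambridge.

\bib Gleser, L.J. (1981). Estimation in a multivariate ``errors in variables'' regression model: Large sample results. {\it Ann. Statist.}, {\bf 9}, 24-44.

\bib Kukush, A., Markovsky, I. and Van Huffel, S. (2007). Estimation in a linear multivariate measurement error model with a change point in the data. {\it Comput. Statist. Data Anal.}, {\bf 52}, 1167-1182.

\bib Kukush, A.G. and Polekha, M.Y. (2007). Consistent estimator in multivariate errors-in-variables model in the case of unknown error covariance structure. {\it Ukrain. Mat. Zh.}, {\bf 59}, 1026-1033.

\bib Le Cam, L. (1953). On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. {\it Univ. California Publ. Statist.}, {\bf 1}, 277-330.

\bib Liu, J.X. and Chen, X.R. (2005). Consistency of LS estimator in simple linear EV regression models. {\it Acta Math. Sci.}, {\bf 25B}, 50-58.

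\bib Martsynyuk, Yu.V. (2007). New multivariate central limit theorems in linear structural and functional error-in-variables models. {\it Electron. J. Statist.}, {\bf 1}, 347-380.

\bib Miao, Y., Wang, K. and Zhao, F. (2011). Some limit behaviors for the LS estimator in simple linear EV regression models. {\it Statist. Probab. Lett.}, {\bf 81}, 92-102.

\bib Miao, Y., Yang, G. and Shen, L. (2007). The central limit theorem for LS estimator in simple linear EV regression models. {\it Comm. Statist. Theory Methods}, {\bf 36}, 2263-2272.

\bib Nghiem, L.H., Byrd, M.C. and Potgieter, C.J. (2020). Estimation in linear errors-in-variables models with unknown error distribution. {\it Biometrika}, {\bf 107}, 841-856.

\bib Reiers\o l, O. (1950). Identifiability of a linear relation between variables which are subject to error. {\it Econometrica}, {\bf 18}, 375-389.

\bib Rigobon, R. (2003). Identification through heteroskedasticity. {\it Rev. Econom. Statist.}, {\bf 85}, 777-792.

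\bib Wald, A. (1940). The fitting of straight lines if both variables are subject to error. {\it Ann. Math. Statist.}, {\bf 11}, 284-300.

\bib Zhang, Y., Liu, X., Yu, Y. and Hu, H. (2020). Asymptotic normality and mean consistency of LS estimators in the errors-in-variables model with dependent errors. {\it Open Math.}, {\bf 18}, 930-947.

\end{document}
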